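\documentclass[pra,11pt,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}\newcommand{\cX}{\mathcal X}
\newcommand{\hN}{\widehat{\mathcal N}}\newcommand{\hB}{\widehat B}
\newcommand{\Eext}{E_{\rm ext}}\newcommand{\Qext}{Q_{\rm ext}}
\newcommand{\Pss}{P_{\rm ss}}\newcommand{\Fid}{\mathsf F}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle#1|}
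\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{The ultimate limit of degradable extensions in quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to bound the quantum and private capacities of a noisy channel is to give the receiver part of the environment, so that the channel becomes degradable. In this paper, we characterize the best bound that this method can produce for a finite-dimensional channel, and likewise for the one-way distillable entanglement of a state. We derive a single-letter formula for this bound, with an auxiliary system of unrestricted dimension, and we show that it is additive. Extending many channel uses jointly therefore brings no gain. We then prove a reverse Shannon theorem: the optimal bound is exactly the entanglement cost of simulating the channel when symmetric side channels are free. For channels with a qubit input, the bound equals the quantum or private capacity if and only if the channel is degradable or antidegradable, even when the capacities are assisted by the same side channels. This settles when the method is tight for the depolarizing, BB84 and generalized amplitude damping channels. Finally, we show that no algorithm approximates the optimal bound within a fixed additive error on all channels.
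\end{abstract}

\maketitle

\section{Introduction}

The quantum capacity measures how many qubits a noisy channel $\cN$ can carry per use. The coding theorem of Lloyd, Shor and Devetak~\cite{LSD} expresses it as
\begin{equation}
Q(\cN)=\lim_{n\to\infty}\frac1n Q^{(1)}(\cN^{\ox n}),\qquad Q^{(1)}(\cN)=\max_\rho I_c(\rho,\cN),
\end{equation}
where $I_c(\rho,\cN)=H(\cN(\rho))-H(\cN^c(\rho))$ and $\cN^c$ is the complementary channel. The private capacity $P(\cN)\ge Q(\cN)$ has a similar regularized form. The limit cannot be dropped in general~\cite{DSS}. It can be dropped for \emph{degradable} channels, whose receiver can simulate the environment, and for these $P=Q=Q^{(1)}$~\cite{DS,Smith}.

This fact underlies a long line of converse bounds. If $\hN_{A\to BF}$ is degradable and $\tr_F\hN=\cN$, then $Q^{(1)}(\hN)$ bounds both capacities of $\cN$. Early extensions used orthogonal flags~\cite{SSW,SS,LDS}. Fanizza et al.~\cite{FKG} introduced non-orthogonal flags. Wang~\cite{Wang} proposed optimizing over parametrized extensions of states and channels, in combination with approximate degradability~\cite{Sutter}, and improved the bounds for the depolarizing, BB84 and generalized amplitude damping (GAD) channels. Richer flags~\cite{KFG} and numerical searches over general extensions~\cite{ZMFW} improved them further. The quantum capacity of low-noise channels has recently been found by other means~\cite{Bhalerao,MaoFang}, but extensions remain a main source of bounds at higher noise.

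Every bound from a degradable extension is an upper estimate of one quantity,
\begin{equation}\label{eq:Qext}
\Qext(\cN):=\inf\big\{Q^{(1)}(\hN)\ :\ \hN_{A\to BF}\text{ degradable},\ \tr_F\hN=\cN\big\},
\end{equation}
where $F$ has arbitrary finite dimension. Little has been known about the infimum itself. Kianvash et al.~\cite{KFG} suggested that extensions of $\cN^{\ox n}$ might give better bounds, which would make one more regularization necessary. It has also been unclear what the infimum means, when it reaches the capacity, and whether a large enough search can find it.

In this paper, we address these four questions for finite-dimensional systems. First, $\Qext$ and its counterpart for states have a single-letter formula and are additive (Theorems~\ref{thm:state} and~\ref{thm:channel}). Second, they equal the entanglement cost of simulating the channel, or preparing the state, with free symmetric side channels (Theorem~\ref{thm:cost}). Such channels are a quantum model of public communication~\cite{BO}, and Theorem~\ref{thm:cost} is the reverse of the coding theorem of Smith, Smolin and Winter~\cite{SSW}. With only classical communication free, the known formula for the cost is regularized~\cite{BBCW}. Third, for a qubit input, $\Qext$ is strictly above the quantum and private capacities unless the channel is degradable or antidegradable (Theorem~\ref{thm:qubit}). Fourth, $\Qext$ is not computable when the dimensions are part of the input (Theorem~\ref{thm:uncomp}).

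The key step is to describe an extension by the system that the environment keeps. This is the viewpoint of the Koashi--Winter relation~\cite{KW}. It turns the optimization into a relaxation of squashed entanglement, to which a chain rule argument like that of Christandl and Winter~\cite{CW} applies. Our simulation protocol uses state merging~\cite{HOW}, in the spirit of Oppenheim's interpretation of squashed entanglement~\cite{Opp}.

\section{Results}

\subsection{The optimal extension bound on one-way distillable entanglement}

We first fix notation. All systems are finite dimensional and logarithms are in base two. We write $h$ for the binary entropy, $g(t)=(1+t)h(t/(1+t))$, $\pi$ for a maximally mixed state, and $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. A positive operator $\omega_{AS}$ is \emph{extendible} (on $S$) if there is a positive $\omega_{ASS'}$ with $\omega_{AS'}=\omega_{AS}$. Extendible operators form a closed convex cone that contains the separable ones. The cone is preserved by channels on $S$ and by completely positive maps on $A$. A channel is \emph{antidegradable} if its complement is degradable, or equivalently if its Choi state is extendible~\cite{ML}.

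We use four standard tools.
\begin{itemize}
\item[(T1)] Weak monotonicity: $H(A|S_1)+H(A|S_2)\ge0$ for every state on $AS_1S_2$.
\item[(T2)] Continuity~\cite{Winter}: if $\frac12\|\omega_{AS}-\sigma_{AS}\|_1\le\ve\le1$, the two values of $H(A|S)$ differ by at most $2\ve\log|A|+g(\ve)$, whatever the dimension of $S$.
\item[(T3)] Recovery~\cite{FR}: for every $\omega_{ASF}$, some channel $\cR_{S\to SF}$ satisfies $\Fid(\omega_{ASF},\cR(\omega_{AS}))\ge2^{-I(A;F|S)}$.
\item[(T4)] Minimax~\cite{Fan}: let a family of continuous concave functions on a compact convex set be closed under convex combinations. Then the infimum over the family commutes with the maximum over the set.
\end{itemize}

Let $\rho_{ABE}$ purify $\rho_{AB}$. The state $\rho_{AB}$ is degradable if some channel on $B$ maps it to $\rho_{AE}$. In that case its one-way distillable entanglement is $I(A\rangle B)=-H(A|B)$~\cite{LDS}. The best bound on one-way distillable entanglement from degradable extensions is therefore
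\begin{equation}
\Eext(\rho_{AB}):=\inf\big\{I(A\rangle BF)\ :\ \rho_{ABF}\text{ extends }\rho_{AB}\text{ and is degradable across }A:BF\big\}.
\end{equation}

We write $S\preceq E$ if the joint state of $A$ and $S$ equals $\Lambda_{E\to S}(\rho_{AE})$ for some channel $\Lambda$. We call $S$, or $\Lambda$, \emph{admissible} if this state is also extendible. Given two systems $S_1,S_2$, we let $S_1\oplus S_2$ hold a uniformly random $j\in\{1,2\}$ together with $S_j$. Its joint state with $A$ is $\frac12(\omega_{AS_1}\oplus\omega_{AS_2})$, so that
\begin{equation}
H(A|S_1\oplus S_2)=\tfrac12\big[H(A|S_1)+H(A|S_2)\big].
\end{equation}
If $A,S_1,S_2$ have a joint state, then the state of $A$ and $S_1\oplus S_2$ is extendible: the second copy receives the other index and the other system.

\begin{theorem}[Formula and additivity for states]\label{thm:state}
For every state $\rho_{AB}$,
\begin{align}
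\Eext(\rho_{AB})&=\inf\{H(A|S):S\text{ admissible}\}\label{eq:one}\\
&=\tfrac12\inf\{H(A|S_1)_\omega+H(A|S_2)_\omega:\ \omega_{AS_1S_2}\text{ a state},\ S_1\preceq E,\ S_2\preceq E\}.\label{eq:two}
\end{align}
Moreover, $\Eext$ does not increase under channels on $B$, and
\begin{equation}\label{eq:super}
\Eext(\rho_{A_1A_2:B_1B_2})\ge\Eext(\rho_{A_1B_1})+\Eext(\rho_{A_2B_2}),
\end{equation}
with equality for product states.
\end{theorem}

\begin{proof}
Extensions $\rho_{ABF}$ correspond to isometries $E\to FS$, hence to channels $\Lambda_{E\to S}$. The state on $ABFS$ is pure, so $I(A\rangle BF)=H(A|S)$. Every extension of $\rho_{AS}$ arises from a channel on the purifying system $BF$. Thus $\rho_{ABF}$ is degradable exactly when $\rho_{AS}$ is extendible, which proves \eqref{eq:one}. An admissible $S$ gives the pair $(S,S')$ in \eqref{eq:two}, and a pair $(S_1,S_2)$ gives the admissible system $S_1\oplus S_2$. This proves \eqref{eq:two}. A channel on $B$ only enlarges the environment, so admissible systems stay admissible.

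For \eqref{eq:super}, let $S$ be admissible for the joint state, with extension $\omega_{A_1A_2SS'}$. Expanding in the two possible orders gives
\begin{equation}
2H(A_1A_2|S)=\big[H(A_1|S)+H(A_1|A_2S')\big]+\big[H(A_2|A_1S)+H(A_2|S')\big].
\end{equation}
The environment of $\rho_{A_1B_1}$ is $A_2B_2E$. It can produce $S$, and it can produce $A_2S'$. These two systems are disjoint parts of $\omega$, so the first bracket is at least $2\Eext(\rho_{A_1B_1})$ by \eqref{eq:two}. In the same way, the second bracket is at least $2\Eext(\rho_{A_2B_2})$. For product states, products of admissible channels give the reverse inequality.
\end{proof}

In \eqref{eq:two}, the environment must be able to produce each of $S_1$ and $S_2$, but not both at once. If we require an isometry $E\to S_1S_2$, the objective becomes $\frac12I(A;B|S_1)$, whose infimum is the squashed entanglement~\cite{CW}. Hence $\Eext\le E_{\rm sq}$.

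The next lemma converts approximate extendibility into exact extendibility, at a price that does not depend on the dimension of $S$.

\begin{lemma}[Robustness]\label{lem:robust}
Let $\rho_A$ have rank $d$ and smallest nonzero eigenvalue $\lambda$. Suppose $S\preceq E$ and $\|\rho_{AS}-\sigma_{AS}\|_1\le\ve$ for an extendible state $\sigma_{AS}$. Then, with $t=d\ve/\lambda$,
\begin{equation}
\Eext(\rho_{AB})\le H(A|S)_\rho+2t\log d+g(t).
\end{equation}
Consequently, $\Eext$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Compress $A$ to the support of $\rho_A$. This keeps $\sigma$ extendible and does not increase the distance. For $Z_{AS}\ge0$, integration over Haar random pure states $\psi_A$ gives
\begin{align*}
Z+I\ox Z_S&=d(d+1)\int\psi\ox\bra\psi Z\ket\psi\,d\psi,\\
d\,I\ox Z_S-Z&=d(d+1)\int(I-\psi)\ox\bra\psi Z\ket\psi\,d\psi.
\end{align*}
Both operators are therefore separable. Write $\rho_{AS}-\sigma_{AS}=X^+-X^-$ in positive and negative parts. Choose a state $\tau_S$ with $d\ve\,\tau_S\ge X^+_S+dX^-_S$. Since $\rho_A\ge\lambda I$, the operator $\rho_{AS}+t\rho_A\ox\tau_S$ equals $\sigma_{AS}$ plus a separable operator. So the mixture of $\Lambda$ with the constant channel $\tau_S$, with weights $1/(1+t)$ and $t/(1+t)$, is admissible. Its conditional entropy is at most
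\[
\frac{H(A|S)_\rho+t\log d}{1+t}+h\Big(\frac t{1+t}\Big),
\]
and $H(A|S)_\rho\ge-\log d$ gives the bound.

Now let $\rho^k_{AB}\to\rho_{AB}$, and choose convergent purifications on a common $E$. Let $\Lambda_k$ be admissible for $\rho^k$ and optimal to within $1/k$. Then $\|\Lambda_k(\rho_{AE})-\Lambda_k(\rho^k_{AE})\|_1\to0$. The bound and (T2) give $\Eext(\rho)\le\liminf_k\Eext(\rho^k)$.
\end{proof}

Let $\Fid_{\rm ext}(\omega)$ be the largest fidelity between $\omega$ and an extendible state. It is given by a semidefinite program, and it yields two lower bounds.

\begin{proposition}[Faithfulness]\label{prop:faithful}
For every state $\rho_{AB}$,
\begin{equation}\label{eq:lower}
\Eext(\rho_{AB})\ge I(A\rangle B)-\log\Fid_{\rm ext}(\rho_{AE}),\qquad
\Eext(\rho_{AB})\ge-\tfrac12\log\Fid_{\rm ext}(\rho_{AB}).
\end{equation}
If $\omega_{ACT}$ is extendible on $T$, then
\begin{equation}\label{eq:dimC}
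\Eext(\omega_{A:CT})\le\log|C|.
\end{equation}
In particular, $\Eext(\rho_{AB})=I(A\rangle B)$ if and only if $\rho_{AB}$ is degradable, and $\Eext(\rho_{AB})=0$ if and only if $\rho_{AB}$ is extendible.
\end{proposition}

\begin{proof}
Let $S$ be admissible, with isometry $E\to FS$. Then $H(A|S)-I(A\rangle B)=I(A;F|S)$. By (T3), a channel on $S$ recovers $\rho_{AE}$ with fidelity at least $2^{-I(A;F|S)}$, and its output is extendible. This gives the first bound.

Next, dilate the degrading channel to an isometry $BF\to GS'$. Then $I(A;G|S')=H(A|S')-H(A|BF)=2H(A|S)$. Recovering $BF$ from $S'$ and discarding $F$ gives the second bound.

For \eqref{eq:dimC}, purify an extension $\omega_{ACTT'}$ by a system $J$. The environment of $\omega_{ACT}$ is $T'J$, and $T\preceq T'J$. The pair $(T,T'J)$ in \eqref{eq:two} has value
\[
\tfrac12\big[H(A|T)-H(A|CT)\big]=\tfrac12I(A;C|T)\le\log|C|.
\]
The last claims follow by taking $C$ trivial and noting that $\rho_{AB}$ is degradable exactly when $\rho_{AE}$ is extendible.
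\end{proof}

\subsection{The optimal extension bound for a general channel}

For an input state $\rho_A$, let $\phi^\rho_{RA}$ be a purification and write $\cN(\phi^\rho)$ for the output state on $RB$.

\begin{theorem}[Formula and additivity for channels]\label{thm:channel}
For all channels $\cN$ and $\cM$,
\begin{equation}
\Qext(\cN)=\sup_\rho\Eext(\cN(\phi^\rho)),\qquad \Qext(\cN\ox\cM)=\Qext(\cN)+\Qext(\cM).
\end{equation}
The supremum may be restricted to full-rank $\rho$.
\end{theorem}

\begin{proof}
Extensions $\hN$ correspond to channels $\Lambda_{E\to S}$ through $\hN^c=\Lambda\circ\cN^c$, and $I_c(\rho,\hN)=H(R|S)$. The channel $\hN$ is degradable exactly when $\Lambda\circ\cN^c$ is antidegradable. This implies that $\Lambda$ is admissible for every $\cN(\phi^\rho)$. The converse holds for any one full-rank $\rho$, because $\phi^\rho$ then differs from a maximally entangled state by an invertible operator on $R$. So the function $f(\rho):=\inf_{\hN}I_c(\rho,\hN)$, with $\hN$ ranging over degradable extensions, satisfies $f(\rho)\ge\Eext(\cN(\phi^\rho))$, with equality at full rank.

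The functions $I_c(\cdot,\hN)$ are continuous and concave. They are closed under convex combinations, by mixing the channels $\Lambda$ with orthogonal flags. Thus (T4) gives $\Qext(\cN)=\max_\rho f(\rho)$. Since $f$ is concave, its supremum over full-rank states is the same. This proves the formula.

Product inputs and \eqref{eq:super} give $\Qext(\cN\ox\cM)\ge\Qext(\cN)+\Qext(\cM)$. Product extensions give the reverse inequality, because $Q^{(1)}$ is additive on degradable channels~\cite{DS}.
\end{proof}

Thus every bound obtained from a degradable extension of $\cN^{\ox n}$ is matched, to any accuracy, by degradable extensions of a single use. This answers the question of Ref.~\cite{KFG} for general extensions; the single-use extensions need not have the flag form used there. The theorem also shows that the squashed entanglement of a channel~\cite{TGW} is never below $\Qext$. By Proposition~\ref{prop:faithful}, $\Qext(\cN)=0$ exactly for antidegradable $\cN$. For an attained infimum, the ``only if'' part was noted in Ref.~\cite{Lin}.

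The conclusion is stable under approximate degradability. Let $\eta(\hN)=\min_\cD\frac12\|\hN^c-\cD\circ\hN\|_\diamond$ be the degradability parameter~\cite{Sutter}.

\begin{corollary}\label{cor:approx}
Let $\hN_k$ be extensions of $\cN^{\ox n_k}$, with arbitrary block lengths and dimensions, such that $\eta(\hN_k)\to0$. Then $\liminf_kQ^{(1)}(\hN_k)/n_k\ge\Qext(\cN)$.
\end{corollary}

\begin{proof}
Fix $\rho$ and feed $(\phi^\rho)^{\ox n}$ into $\hN=\hN_k$. Let $S$ be the environment and $S'$ the output of the best degrading channel. The system $T_i=SR_{<i}\oplus SR_{>i}$ can be produced from $E_i$, by preparing the other copies locally. Its joint state with $R_i$ is within $\eta(\hN)$ in trace norm of the extendible state of $R_i$ and $SR_{<i}\oplus S'R_{>i}$. By the chain rule, $\sum_iH(R_i|T_i)=H(R^n|S)\le Q^{(1)}(\hN)$. Apply Lemma~\ref{lem:robust} for each $i$, let $k\to\infty$, and take the supremum over $\rho$.
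\end{proof}

\subsection{Entanglement cost with free symmetric side channels}

We now give the optimal bound an operational meaning. A \emph{simulation} of $\cN^{\ox n}$ is a channel $\cD\circ(\id_C\ox\cA)\circ\cE$. Here $\cE$ is Alice's encoder, $\cD$ is Bob's decoder, and $\cA$ is any antidegradable channel. Only the noiseless system $C$ is charged. The \emph{cost} of $\cN$ is the infimum of $\limsup_n\frac1n\log|C|$ over sequences of simulations whose diamond distance from $\cN^{\ox n}$ tends to zero.

The cost of a state $\rho_{AB}$ is defined in the same way. The encoder has no input, Alice keeps $A^n$, and the final state must approach $\rho_{AB}^{\ox n}$ in trace norm.

Forward classical communication is antidegradable, so by teleportation the cost may equally be counted in ebits. Every antidegradable channel can be simulated by a symmetric side channel~\cite[Theorem~1]{BO}, so the free resource is that of Ref.~\cite{SSW}.

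\begin{theorem}[Reverse Shannon theorem]\label{thm:cost}
The cost of every channel $\cN$ is $\Qext(\cN)$. The cost of every state $\rho_{AB}$ is $\Eext(\rho_{AB})$.
\end{theorem}

\begin{proof}
\emph{Converse.} Feed $(\phi^\rho)^{\ox n}$ into a simulation and let $T$ be the output of $\cA$. The state on $R^nCT$ is extendible on $T$. Let $\omega_{R^nB^n}$ be the state after decoding. By \eqref{eq:dimC} and Theorem~\ref{thm:state},
\begin{equation}
\log|C|\ge\Eext(\omega_{R^n:B^n})\ge\sum_{i=1}^n\Eext(\omega_{R_iB_i}).
\end{equation}
The marginals $\omega_{R_iB_i}$ tend to $\cN(\phi^\rho)$ uniformly in $i$. By lower semicontinuity, the cost is at least $\Eext(\cN(\phi^\rho))$, and Theorem~\ref{thm:channel} completes the bound. The same argument applies to states, with $A^n$ in place of $R^n$.

\emph{Achievability.} Let $\hN$ be a degradable extension with output $\hB=BF$ and environment $S$. Dilating the degrading channel as $\hB\to GS'$ gives an isometry $A\to GSS'$. The channels to $S$ and to $S'$ both equal $\hN^c$. Hence the channels to $GS'$ and to $GS$ are both complementary to $\hN^c$, so each is isometrically equivalent to $\hN$. In particular, Bob can produce the output of $\cN$ from either pair, and for every input
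\begin{equation}\label{eq:GS}
H(G|S)=H(G|S')=I_c(\rho,\hN).
\end{equation}

Alice applies this isometry to each input. She sends each pair $SS'$ through the antidegradable channel $SS'\to T=S\oplus S'$, which delivers one of the two systems at random together with its name. By \eqref{eq:GS}, $H(G|T)\le Q^{(1)}(\hN)$ for every input. Lemma~\ref{lem:merge} in Appendix~\ref{app:merge} lets her transfer $G^n$ to Bob at any qubit rate above $Q^{(1)}(\hN)$. It uses free classical communication, and its error vanishes uniformly over all inputs and references. Bob then produces $B_i$ from $G_iT_i$.

For a state, Alice prepares $n$ copies of the corresponding pure state on $AGSS'$, for which $H(G|T)=H(A|S)$, and proceeds in the same way.
\end{proof}

Each degradable extension in the literature is therefore a simulation protocol. No extension can improve on the cheapest such protocol.

\subsection{Tightness for qubit channels and private communication}

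We next compare the cost with the capacities. To cover all cases at once, we use the private capacity with symmetric side channels~\cite{Smith},
\begin{equation}
\Pss(\cN):=\sup_{n,\cA}\frac1nP^{(1)}(\cN^{\ox n}\ox\cA).
\end{equation}
Here $\cA$ is antidegradable, and $P^{(1)}$ is the maximum of $I(X;\text{output})-I(X;\text{environment})$ over input ensembles with classical label $X$. This quantity is at least $P(\cN)$, $Q(\cN)$, and the assisted quantum capacity $Q_{\rm ss}(\cN)$ of Ref.~\cite{SSW}.

\begin{theorem}[Dichotomy for qubit inputs]\label{thm:qubit}
Let $\cN$ have a two-dimensional input and any finite output dimension. If $\cN$ is degradable or antidegradable, then $Q(\cN)=\Pss(\cN)=\Qext(\cN)$. Otherwise $\Pss(\cN)<\Qext(\cN)$.
\end{theorem}

The qubit assumption enters mainly through the following lemma. We write $I(V;\cK)$ for the mutual information between $V$ and the output of a channel $\cK$ on $A$.

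\begin{lemma}\label{lem:chord}
For each $\kappa>0$ there is a function $f_\kappa$, with $f_\kappa(\ve)\to0$ as $\ve\to0$, that has the following property. Let $A$ be a qubit and let $\|\omega_{VA}-\omega_V\ox\omega_A\|_1\ge\kappa$. Then $\omega_A$ has a decomposition into two pure states whose Holevo information $\chi$ satisfies
\[
I(V;\cK)-I(V;\cC\circ\cK)\le\ve\quad\Longrightarrow\quad\chi(\cK)-\chi(\cC\circ\cK)\le f_\kappa(\ve)
\]
for all channels $\cK$ and $\cC$.
\end{lemma}

\begin{proof}
Expand $\omega_{VA}-\omega_V\ox\omega_A=\frac12\sum_{j=1}^3Y_j\ox P_j$ in Pauli operators. Some $Y_j$ has trace norm at least $\kappa/3$. Put
\[
\Delta=\tr_V\big[(\operatorname{sign}(Y_j)\ox I)(\omega_{VA}-\omega_V\ox\omega_A)\big].
\]
This operator is Hermitian and traceless, with $\|\Delta\|_1\ge\kappa/3$. Since $\omega_{VA}$ is not a product, $\omega_A$ is mixed. The line $\omega_A+s\Delta$ therefore meets the Bloch sphere in two pure states $\psi_0,\psi_1$, at parameters $|s|\le6/\kappa$. These states give the decomposition.

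Apply (T3) to a dilation of $\cC$. It gives a channel $\cR$ such that $\cX=\cK-\cR\circ\cC\circ\cK$ satisfies $\|\cX(\omega_{VA})\|_1\le2\sqrt\ve$. Then $\|\cX(\omega_A)\|_1\le2\sqrt\ve$ and $\|\cX(\Delta)\|_1\le4\sqrt\ve$, so
\[
\|\cX(\psi_x)\|_1\le2\sqrt\ve\,(1+12/\kappa),\qquad x=0,1.
\]
Now (T2), applied to the binary label $x$, gives $\chi(\cK)\le\chi(\cR\circ\cC\circ\cK)+f_\kappa(\ve)$. Data processing finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
\emph{Step 1: reduction to one use, as in Ref.~\cite{Smith}.} Take an ensemble for $\cN^{\ox n}\ox\cA$. Let $T$ be the output of $\cA$, and $T'$ the copy produced by its environment. The private information is at most $I(X;B^nT)-I(X;E^nT)$, and this number is unchanged if $T'$ replaces $T$. By telescoping, it equals
\[
\sum_i\big[I(X;B_i|U_i)-I(X;E_i|U_i)\big]
\]
both for $U_i=TB_{<i}E_{>i}$ and for $U_i=T'E_{<i}B_{>i}$. These two systems are disjoint, so we may average them with $\oplus$. Hence
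\begin{equation}\label{eq:Pss}
\Pss(\cN)\le\sup_\omega\big[I(X;B|U)-I(X;E|U)\big],
\end{equation}
where $\omega_{XAU}$ is classical on $X$ and extendible on $U$.

\emph{Step 2: an identity.} Let $\hN$ be a degradable extension, with $E\to FS$ and $\hB=BF\to GS'$ as before. Put $\rho=\omega_A$. The chain rule gives
\begin{equation}\label{eq:identity}
\begin{split}
I(X;B|U)-I(X;E|U)=I_c(\rho,\hN)&-I(U;G|S')-H(G|S'UX)\\
&-I(X;F|BU)-I(X;F|SU).
\end{split}
\end{equation}
All four subtracted terms are nonnegative. For the second one, let $U'$ extend $U$. The channels to $GS$ and $GS'$ are isometrically equivalent, and those to $S$ and $S'$ are equal. Hence $H(G|S'UX)=H(G|SU'X)$, and the sum of these two is nonnegative by (T1), applied for each value of $X$.

It follows that $\Pss\le\Qext$. A degradable channel is its own extension, and an antidegradable channel has $\Qext=0$. This proves the first claim.

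\emph{Step 3: the equality case.} Suppose that $\cN$ is not antidegradable and $\Pss(\cN)=\Qext(\cN)=:q$. Then $q>0$, and we must show that $\cN$ is degradable. Choose sequences of $\hN$ and $\omega$ along which $Q^{(1)}(\hN)$ and the left side of \eqref{eq:identity} both tend to $q$. Then $I_c(\rho,\hN)\to q$, and the four subtracted terms tend to zero.

For any decomposition of $\rho$ into pure states and any channel $\cK$,
\begin{equation}\label{eq:chi}
I_c(\rho,\cK)=\chi(\cK)-\chi(\cK^c).
\end{equation}
We have $I(U;\hN)-I(U;\hN^c)=I(U;G|S')\to0$. If $\omega_{UA}$ stayed a fixed distance from $\omega_U\ox\rho$ along a subsequence, Lemma~\ref{lem:chord} and \eqref{eq:chi} would force $I_c(\rho,\hN)\to0$ along it. So that distance tends to zero, and $I(U;A)\to0$ by (T2).

Now put $V=XU$. The chain rule and data processing give
\begin{align*}
I(V;\hN)-I(V;\cN)&=I(V;F|B)\le I(U;A)+I(X;F|BU)\to0,\\
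I(V;\cN^c)-I(V;\hN^c)&=I(V;F|S)\le I(U;A)+I(X;F|SU)\to0.
\end{align*}
Also $I(V;A)\ge I(X;B|U)\ge q-o(1)$, so by (T2) $\omega_{VA}$ stays a fixed distance from $\omega_V\ox\rho$. Apply Lemma~\ref{lem:chord} to both lines, with the same decomposition of $\rho$. By \eqref{eq:chi},
\[
I_c(\rho,\cN)\ge I_c(\rho,\hN)-o(1)\to q.
\]
A limit point $\rho_*$ of the inputs therefore has $I_c(\rho_*,\cN)\ge q>0$. It is mixed, hence of full rank. By Theorem~\ref{thm:channel}, $\Eext(\cN(\phi^{\rho_*}))\le q\le I_c(\rho_*,\cN)$. Proposition~\ref{prop:faithful} shows that $\cN(\phi^{\rho_*})$ is degradable, and so is $\cN$.
\end{proof}

A degradable qubit-to-qubit channel has Choi rank at most two~\cite{CRS}. Together with the known antidegradability thresholds~\cite{Cerf,KSW}, this shows that $\Qext$ lies strictly above $Q$, $P$, $Q_{\rm ss}$ and $\Pss$ for the following channels, in the notation of Ref.~\cite{Wang}:
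\begin{itemize}
\item the depolarizing channel $\cD_p(\rho)=(1-p)\rho+p\pi$, for $0<p<1/3$;
\item the GAD channel with damping $0<y<1/2$ and thermal parameter $0<N<1$;
\item the BB84 channel with equal flip probabilities $0<p<(1-1/\sqrt2)/2$.
\end{itemize}
By Theorem~\ref{thm:cost}, each of them is irreversible. Simulating it consumes more entanglement than it can generate, even with free symmetric side channels in both tasks.

For the depolarizing channel, we can also give an explicit bound. Let $I_{\rm hash}(p)=1-h(3p/4)-(3p/4)\log3$.

\begin{proposition}\label{prop:dep}
For $0<p<1/3$,
\begin{equation}
\Qext(\cD_p)-I_{\rm hash}(p)\ \ge\ -\log\frac{3-p+\sqrt{1+2p-2p^2}}4\ =\ \frac{3p^2}{8\ln2}+O(p^3).
\end{equation}
\end{proposition}

\begin{proof}
Let $q_0=1-3p/4$ and $q_1=q_2=q_3=p/4$. For the Choi state, $\rho_{AE}$ is supported on the range $\Pi_{AE}$ of the isometry $\sum_x\sqrt{q_x}P_x\ox\ket x$, where $P_0=I$. Every extendible state $\sigma$ satisfies
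\[
\Fid(\rho_{AE},\sigma)\le\tr\Pi_{AE}\sigma\le\tfrac12\|\Pi_{AE}+\Pi_{AE'}\|_\infty\le\tfrac12\big(1+\|\Pi_{AE}\Pi_{AE'}\|_\infty\big).
\]
The last norm equals that of $\sum_{x,y}\sqrt{q_xq_y}P_xP_y\ox\ket y\bra x$. Write $P_xP_y=s_{xy}P_yP_x$ with $s_{xy}=\pm1$, and conjugate by $\sum_xP_x\ox\proj x$. This reduces the norm to that of the $4\times4$ matrix $(s_{xy}\sqrt{q_xq_y})$. Its eigenvalues are $p/2$, twice, and $\frac12(1-p\pm\sqrt{1+2p-2p^2})$. Now use the first bound in \eqref{eq:lower} and Theorem~\ref{thm:channel}.
\end{proof}

Bhalerao et al.~\cite{Bhalerao} proved that $Q(\cD_p)=I_{\rm hash}(p)$ for $p\le0.0592$. In that range, Proposition~\ref{prop:dep} is a lower bound on the error of every degradable extension bound, at every block length.

\subsection{The optimal extension cannot be computed}

Additivity removes the regularization, but the dimension of $F$ remains free. This cannot be avoided.

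\begin{theorem}[Uncomputability]\label{thm:uncomp}
Fix $c>0$. No algorithm, given an arbitrary finite-dimensional channel $\cN$ with rational Choi matrix, outputs a number within $c$ of $\Qext(\cN)$. Moreover, there is no computable function $D(\cN)$ such that degradable extensions with $|F|\le D(\cN)$ always come within $c$ of $\Qext(\cN)$.
\end{theorem}

The proof, in Appendix~\ref{app:uncomp}, encodes quantum graph colouring in the choice of the admissible system and uses $\mathsf{MIP}^*=\mathsf{RE}$~\cite{MIP,Harris}. The quantum capacity itself was recently shown to be uncomputable~\cite{Uncomp}. Theorem~\ref{thm:uncomp} concerns a different rate, one that involves no regularization.

\section{Discussions}

We have identified the end point of the degradable extension method. It is an additive entanglement cost, which lies between the one-way distillable entanglement and the squashed entanglement for states, and between the corresponding quantities for channels. For qubit inputs it meets the capacities only for degradable and antidegradable channels. Determining the remaining capacities of the depolarizing, BB84 and GAD channels therefore requires converse arguments of another kind.

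These results describe the optimum; they do not supply new numerical upper bounds for particular channels. They concern exactly degradable extensions and, through Corollary~\ref{cor:approx}, extensions whose degradability parameter tends to zero. Bounds that keep a nonzero parameter and pay a continuity penalty, which Refs.~\cite{Wang,ZMFW} also allow, are not covered.

Several questions remain. Theorem~\ref{thm:uncomp} uses channels of growing dimension, so a closed form for $\Qext(\cD_p)$ is still possible. It would be interesting to know whether extensions of flag form reach $\Qext$, and which channels with larger inputs are reversible. One may also ask whether the cost in Theorem~\ref{thm:cost} obeys a strong converse.

\appendix

\section{Universal state merging}\label{app:merge}

The following form of state merging works for all inputs at once. It combines standard ideas from Refs.~\cite{HOW,BCR,Hayashi}, and we include a proof for completeness.

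\begin{lemma}\label{lem:merge}
Let $\cK$ be a channel with output $GT$. Let $r\ge0$ satisfy $H(G|T)_{\cK(\rho)}\le r$ for all inputs $\rho$, and let $\delta>0$. There are channels $\Gamma_n$ on $G^nT^n$ with the following properties.
\begin{enumerate}
\item $\Gamma_n$ is an instrument on $G^n$ followed by a decoder. The instrument outputs a classical message and a system $C$ with $|C|\le\lceil2^{n(r+2\delta)}\rceil$. The decoder acts on these outputs and on $T^n$.
\item $\|\Gamma_n(\omega)-\omega\|_1\to0$ uniformly over all states $\omega_{G^nT^nR}$ whose marginal on $G^nT^n$ is an output of $\cK^{\ox n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A universal subspace.} Let $P_\lambda$ and $P_\mu$ be the Schur--Weyl projectors on $(GT)^n$ and on $T^n$. They commute, because $I\ox P_\mu$ is permutation invariant. There are $\poly(n)$ of them. The trace of $P_\lambda$ equals $2^{nH(\lambda/n)}$ up to polynomial factors, and
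\[
\tr P_\lambda\sigma^{\ox n}\le\poly(n)\,2^{-nD(\lambda/n\|\operatorname{spec}\sigma)}.
\]
The same facts hold for $P_\mu$~\cite{CM}. Let $\Pi$ be the sum of $P_\lambda(I\ox P_\mu)$ over all pairs with $H(\lambda/n)-H(\mu/n)\le r+\delta$.

By Schur's lemma, $\tr_{G^n}[P_\lambda(I\ox P_\mu)]$ is a multiple of $P_\mu$. The multiple is at most $\tr P_\lambda/\tr P_\mu$. Hence
\begin{equation}\label{eq:kappa}
\tr_{G^n}\Pi\le\kappa I,\qquad\kappa=\poly(n)\,2^{n(r+\delta)}.
\end{equation}
By Pinsker's inequality and uniform continuity of entropy, $\tr[(I-\Pi)\cK(\rho)^{\ox n}]$ decays exponentially, uniformly in $\rho$. The same then holds for arbitrary inputs to $\cK^{\ox n}$. Indeed, $\Pi$ is permutation invariant, so the input may be symmetrized, and a permutation invariant state is at most $\poly(n)$ times a mixture of tensor powers~\cite{CKR}. By gentle measurement, it suffices to treat states supported in $\Pi$.

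\emph{One state.} Let $\omega_{G^nT^n}$ be supported in $\Pi$, with minimal purification $\ket\omega_{G^nT^nZ}$. The vector $\omega_Z^{-1/2}\ket\omega$ has marginal at most $\Pi$ on $G^nT^n$. Its marginals on $G^nZ$ and on $T^n$ have the same nonzero spectrum, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:dom}
\omega_{G^nZ}\le\kappa\,I\ox\omega_Z.
\end{equation}
Put $L=\lceil2^{n(r+2\delta)}\rceil$. If $L\ge|G^n|$, Alice simply sends $G^n$. Otherwise, fix a co-isometry $V:G^n\to C$ with $|C|=L$. Her instrument has Kraus operators $K_U=\sqrt{|G^n|/L}\,VU$, weighted by a unitary 2-design, and she announces $U$. A finite weighted design exists by Carath\'eodory's theorem.

Let $\omega_Z^U$ be the marginal of $K_U\ket\omega$ on $Z$. Then $\mathbb E\,\omega^U_Z=\omega_Z$. The second moment is $\mathbb E\,(K_U^\dagger K_U)^{\ox2}=aI+b\,\mathrm{SWAP}$, with $a\le1$ and $0\le b\le1/L$. Using $\|Y\|_1\le\|\omega_Z^{-1/4}Y\omega_Z^{-1/4}\|_2$ and \eqref{eq:dom}, we obtain
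\[
\big(\mathbb E\|\omega_Z^U-\omega_Z\|_1\big)^2\le\frac1L\tr\big[\omega_{G^nZ}\,\omega_Z^{-1/2}\omega_{G^nZ}\,\omega_Z^{-1/2}\big]\le\frac\kappa L.
\]
By Uhlmann's theorem, Bob has an isometry $CT^n\to G^nT^n$ that maps $K_U\ket\omega$ to a vector whose overlap with $\ket\omega$ is
\[
\big\|\sqrt{\omega^U_Z}\sqrt{\omega_Z}\big\|_1\ge\tfrac12\big(1+\tr\omega_Z^U-\|\omega_Z^U-\omega_Z\|_1\big).
\]
By Jensen's inequality, the protocol has entanglement fidelity at least $1-\sqrt{\kappa/L}$ on $\omega$.

\emph{All states.} Entanglement fidelity is convex in $\omega$ and affine in the protocol. Protocols form a convex set, since Alice can announce a random choice. By (T4), a single protocol has entanglement fidelity at least $1-2\sqrt{\kappa/L}$ on every state supported in $\Pi$. Since $\kappa/L\to0$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:uncomp}}\label{app:uncomp}

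In the 3-colouring game of a graph, two players each receive a vertex and each answer with a colour. They must give equal colours for equal vertices and different colours for adjacent vertices. We combine $\mathsf{MIP}^*=\mathsf{RE}$~\cite{MIP}, whose games can be taken synchronous, with Harris's reduction from synchronous games to 3-colouring~\cite[Theorems 4.5 and 4.6]{Harris}. This gives a computable map from Turing machines to graphs with two properties.
\begin{itemize}
\item If the machine halts, there are finite-dimensional projections $P_{v,c}$ with $\sum_{c=1}^3P_{v,c}=I$, and with $P_{u,c}P_{v,c}=0$ for each edge $uv$.
\item If it does not halt, no sequence of finite-dimensional quantum strategies wins the game with probability tending to one.
\end{itemize}

\emph{The channel.} Introduce a symbol $(v,c)$ for each vertex and colour, and a symbol $(uv,c)$ for each edge and colour. Form the triples
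\[
\{(v,1),(v,2),(v,3)\}\qquad\text{and}\qquad\{(u,c),(v,c),(uv,c)\}.
\]
List all triples, with repetitions, by strings $y\in\{0,1\}^\ell$, and put $m=2^\ell$. Let $e(y,i)$ be the $i$th symbol of triple $y$. Below, $y$ and $i$ are uniformly distributed.

Let $E=WL$, where $W$ consists of $\ell$ qubits and $L$ stores a symbol. Put $\nu=\mathbb E\,\proj{e(y,i)}$. Let $\Delta_Z$ and $\Delta_X$ dephase $W$ in the computational and Hadamard bases. We define a channel $\cM_{A\to E}$ whose input is a direct sum of $k=5m+1$ blocks. It first measures the block index $b$, and then acts as follows:
\begin{itemize}
\item on each of $2m$ blocks $\mathbb C^m$, as $\rho\mapsto\Delta_Z(\rho)\ox\nu$;
\item on each of $2m$ blocks $\mathbb C^m$, as $\rho\mapsto\Delta_X(\rho)\ox\nu$;
\item on one \emph{test} block $\mathbb C^m$, as $\rho\mapsto\mathbb E\,[Z^y\rho Z^y\ox\proj{e(y,i)}]$, where $Z^y$ is a Pauli string;
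\item on one block $\mathbb C^3$ for each $y$, as $\rho\mapsto\pi_W\ox\sum_i\bra i\rho\ket i\,\proj{e(y,i)}$.
\end{itemize}
The Choi matrix of $\cM$ is rational and positive. By Gaussian elimination and the four-square theorem, we can compute rational Kraus operators for $\cM$. Let $\cN=\cM^c$, which is then rational too. As in the proof of Theorem~\ref{thm:channel}, $\Qext(\cN)$ is the infimum of $\max_\rho H(R|S)$ over all $\Lambda_{E\to S}$ for which $\Lambda\circ\cM$ is antidegradable.

\emph{A lower bound.} Fix such a $\Lambda$. Use the input that chooses $b$ uniformly and is maximally mixed within each block. To evaluate it, let $\omega_{yiR_0S}$ be the result of applying $\Lambda$ to $\Phi_{R_0W}\ox\proj{e(y,i)}$, where $\Phi$ is maximally entangled. Let $\delta=H(Z|S)+H(X|S)$, where $Z$ and $X$ are the outcomes of measuring $R_0$ in the two bases. Let $R_1$ be $R_0$ after applying $Z^y$.

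Every block except the last $m$ gives $S$ the state $\omega_S$, and the last $m$ give the conditional states of $S$ given $y$. Hence $I(b;S)=\frac mkI(y;S)$, and
\begin{equation}\label{eq:blocks}
k\big[H(R|S)-\log k\big]=2m\delta+H(R_1|S)+mH(i|yS)-mI(y;S).
\end{equation}
The uncertainty relation with quantum memory~\cite{UR} states that $\delta\ge\ell+H(R_0|S)$. The state of the test block is extendible, so $H(R_1|S)\ge0$ by (T1). Since $y$ is classical,
\[
0\le H(R_1|S)\le H(R_1y|S)=H(R_0y|S)\le H(R_0|S)+H(y|S)\le\delta-I(y;S).
\]
Substituting into \eqref{eq:blocks} gives
\begin{equation}\label{eq:sound}
\Qext(\cN)\ge\log k+\frac mk\inf\big[I(y;S)+H(i|yS)\big].
\end{equation}
The infimum is over all families of states $\sigma_e$ indexed by symbols, with $S$ in the state $\sigma_{e(y,i)}$.

\emph{The halting case.} Take the direct sum of the three cyclic colour shifts of the projections. Then all $P_{v,c}$ have rank $d/3$ in dimension $d$, and so does $P_{uv,c}:=I-P_{u,c}-P_{v,c}$. Let $\Lambda$ keep $W$ and replace the symbol $e$ by $3P_e/d$. Each triple then averages to $\pi$, so the test block acts as $\rho\mapsto\Delta_Z(\rho)\ox\pi$.

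Thus $\Lambda\circ\cM$ measures an orthonormal basis $\{\ket{b,j}\}$ and prepares states that are orthogonal for each fixed $b$. It is entanglement breaking, hence antidegradable. For every input, $R$ is pure given $(b,j)$, so
\[
H(R|S)\le H(bj|S)=H(b|S)\le\log k.
\]
Together with \eqref{eq:sound}, this gives $\Qext(\cN)=\log k$.

\emph{The non-halting case.} Suppose that the infimum in \eqref{eq:sound} is zero, and take a minimizing sequence. Let $\sigma_y=\frac13\sum_i\sigma_{e(y,i)}$, and let $\sigma$ be the average of the $\sigma_y$. Pinsker's inequality gives $\|\sigma_y-\sigma\|_1\to0$ for each $y$. The probability of guessing $i$ from $S$, for a given $y$, is at least $2^{-H(i|S)}$. So there are measurements $\{\Omega^y_i\}_i$ with $\tr\sigma_{e(y,i)}\Omega_i^y\to1$. Since $\|\tau\Omega\|_1\le\sqrt{\tr\tau\Omega}$ for a state $\tau$ and $0\le\Omega\le I$, we obtain
\begin{equation}\label{eq:round}
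\|3\sigma\Omega_i^y-\sigma_{e(y,i)}\|_1\to0.
\end{equation}
Let $\{\Omega^v_c\}_c$ be the measurement for the triple of vertex $v$. For an edge $uv$ and a colour $c$, let $\Theta$ be the operator for $(u,c)$ in the measurement of the edge triple. Using \eqref{eq:round} and its adjoint,
\[
\tr\sigma_{u,c}\Omega^v_c=3\tr\Theta\sigma\Omega^v_c+o(1)=\tr\Theta\sigma_{v,c}+o(1)\to0.
\]

Now let the players share the canonical purification of $\sigma$. By the Powers--St\o rmer inequality, it is $o(1)$-close to the canonical purification of $\sigma_y$ for each $y$. On question $u$, the first player uses the measurement that steers the purification for the triple of $u$ into the ensemble $\{\frac13\sigma_{u,c}\}_c$. On question $v$, the second player measures $\Omega^v$. They answer $(c,c')$ with probability $\frac13\tr\sigma_{u,c}\Omega^v_{c'}+o(1)$, and so they win with probability tending to one. This is a contradiction. Hence $\Qext(\cN)>\log k$.

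\emph{Conclusion.} Suppose that an algorithm approximates $\Qext$ within $c$. By Theorem~\ref{thm:channel}, running it on $\cN^{\ox n}$ gives $\Qext(\cN)$ within $c/n$. We could then confirm $\Qext(\cN)>\log k$ in finite time whenever it holds. Non-halting would be semidecidable, which is false.

Finally, suppose that a computable $D(\cN)$ exists. Enlarge it to at least $|E|$, so that a degradable extension of that dimension always exists. The degradable extensions with $|F|=D(\cN)$ form a compact semialgebraic set defined over the rationals. By the Tarski--Seidenberg theorem, we can decide which rational boxes meet this set. The function $Q^{(1)}$ is computable and has an explicit modulus of continuity, so its minimum over the set is computable. This would approximate $\Qext$ within $2c$, contradicting the first part. \qed

\end{document}
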